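\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\bl}{{\bullet}}
\newcommand{\wh}{{\circ}}
\newcommand{\bip}{\textsc{bipass}}
\newcommand{\cov}{\operatorname{cov}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}

\title{Disjunctive sums of {\sc bipass} strips are PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The all-small ruleset \bip\ is played on strips of black and white stones. Larsson and Nowakowski showed that the atomic weight of a position is its excess of white stones. We prove that deciding the winner of a disjunctive sum of strips is nevertheless PSPACE-complete, in both normal and mis\`ere play. The number of strips is part of the input. The result holds when the strips are written out stone by stone, each strip has at most six runs of stones, and the total excess is zero. More precisely, the excess and the parity of the number of strips determine whether Left wins playing first in all but two cases, and each of these two cases is PSPACE-complete.
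\end{abstract}

\section{Introduction}
Two tribes of amoebae, one black and one white, live on narrow strips and take turns crawling past each other. This is the setting of \bip, a ruleset of Larsson and Nowakowski \cite{LN}. An observer who wants to know the winner can usually find out by taking a census: a tribe that is outnumbered by at least two wins. We ask what happens when the census is tied.

Formally, a \emph{strip} is a finite word in the stones $\bl$ and $\wh$, and a position is a disjunctive sum of strips. For any $k\ge 1$,
\begin{itemize}
\item Left may replace a factor $\bl\wh^k$ of a strip by $\wh^k\bl$;
\item Right may replace a factor $\bl^k\wh$ of a strip by $\wh\bl^k$.
\end{itemize}
A white stone with no black stone to its left is \emph{dead}, and so is a black stone with no white stone to its right. Dead stones are removed. In a non-empty position both players can move. A player who cannot move loses in normal play, and wins in mis\`ere play.

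\begin{example}\label{ex:first}
The sums $\bl\bl\wh\bl\wh+\bl\wh\bl\wh\wh$ and $\bl\wh\bl\wh\bl\wh+\bl\bl\wh\wh$ both have two strips and five stones of each color. In normal play the second player wins the first sum, by mirroring. The first player wins the second sum. A typical line is
\[
\bl\wh\bl\wh\bl\wh+\bl\bl\wh\wh\ \xrightarrow{\ \bl\ }\ \bl\wh\bl\wh\bl\wh+\bl\wh\wh\ \xrightarrow{\ \wh\ }\ \bl\bl\wh\bl\wh+\bl\wh\wh\ \xrightarrow{\ \bl\ }\ \bl\wh\bl\bl\wh+\bl\wh\wh ,
\]
and the last position has value $0$. Left's first move upsets the census, so Right has to restore it, but he chooses where. Long sequences of such exchanges will simulate a quantified Boolean formula.
\end{example}

\subsection{Context and concepts}
We use the standard terminology of \cite{WW,S}. From the general theory we need only that normal-play games form a partially ordered group, in which $G\le 0$ means that Left loses $G$ playing first.

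The main theorem of \cite{LN} says that the atomic weight of a \bip\ position is the number of white stones minus the number of black stones. That paper solves single strips, as well as sums of an odd number of strips with atomic weight $0$, and it proves a two-ahead rule for mis\`ere play. For a sum $g$ of an even number of strips with atomic weight $0$ it gives the bounds ${\downarrow}<g<{\uparrow}$, but not the winner in general, and its examples suggest that strategies may be arbitrarily complex. We prove that this case is PSPACE-complete.

Sums of simple games are known to be hard in other settings. Morris \cite{Morris} proved PSPACE-completeness using hot games, and his result was refined in \cite{Yedwab,Moews} and carried over to {\sc go} endgames by Wolfe \cite{Wolfe}. Burke, Ferland and Teng \cite{BFT} proved it for sums of {\sc undirected geography} positions, where the value of one summand is already hard to compute. Closest to our work are two results on infinitesimals. Burke, Ferland, Huntemann and Teng \cite{BFHT} proved NP-hardness for sums of superstars, with nimbers written in binary, and deduced it for sums of games of atomic weight $0$. Rubinstein-Salzedo and Zhou \cite{RZ} proved NP-hardness for sums of mutant flowers, under both conventions. Here we obtain PSPACE-completeness with all-small summands, each of which is described by two integers written in unary.

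Some of our ingredients have predecessors. Choosing one interval from each of several pairs, so as to cover given points, is a problem studied by Arkin et al.\ \cite{Arkin}. Our formula game is a variant of the Paired SAT game of Gledel, Oijid, Tavenas and Thomass\'e \cite{GOTT}. That the two conventions may differ only by a star is familiar from \cite{MMN,RZ}. We prove everything that we use, apart from the PSPACE-completeness of quantified Boolean formulas \cite{SM}.

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:excess} states the main theorem and settles its easy cases;
\item Section~\ref{sec:pupae} introduces a game on pairs of integers, and bounds it by interval covers;
\item Section~\ref{sec:strips} shows that \bip\ contains this game, under both conventions;
\item Section~\ref{sec:rigid} restricts the ways in which Right can answer forcing moves;
\item Section~\ref{sec:formula} encodes a quantified formula;
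\item Section~\ref{sec:main} gives the strategies of both players and completes the proof.
\end{itemize}

\section{$\Delta$-excess and parity}\label{sec:excess}
Unless stated otherwise, everything below holds under either convention.

\begin{definition}[Excess and parity]
For a position $g$, let $\Delta(g)$ be the number of white stones minus the number of black stones. In normal play, let $\pi(g)=1$ if the number of non-empty strips is odd. In mis\`ere play, let $\pi(g)=1$ if this number is even. Otherwise let $\pi(g)=0$. The position is \emph{balanced} if $\Delta(g)=\pi(g)=0$.
\end{definition}

Thus the first player wins a sum of copies of $\bl\wh$ exactly when $\pi=1$. As in \cite{LN}, a \emph{larva} is a strip $\bl\wh^k$ or $\bl^k\wh$. Our hard positions are made almost entirely of \emph{pupae}, by which we mean the strips
\[
P(x,y)=\bl\,\wh^{y}\,\bl\,\wh\,\bl^{x}\,\wh\qquad(x,y\ge 0).
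\]

\begin{theorem}\label{thm:main}
Fix normal or mis\`ere play, an integer $d$, and $p\in\{0,1\}$. Consider the problem of deciding whether Left wins, playing first, a sum $g$ of \bip\ strips with $\Delta(g)=d$ and $\pi(g)=p$, where $g$ is given stone by stone.
\begin{enumerate}[(i)]
\item If $d+p\ge 1$, the answer is always yes.
\item If $p-d\ge 2$, the answer is always no.
\item In the two remaining cases, $(d,p)=(0,0)$ and $(d,p)=(-1,0)$, the problem is PSPACE-complete. This holds even for sums of pupae and at most two larvae.
\end{enumerate}
\end{theorem}

The new part is (iii). In normal play, (i) and (ii) follow quickly from \cite{LN}; we include a short argument that covers both conventions. Following \cite{LN}, a Left \emph{unit-bypass} carries the rightmost black stone to the right end of a strip that has at least two black stones. It raises $\Delta$ by one and preserves $\pi$. Right's unit-bypass is symmetric.

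\begin{lemma}\label{lem:lead}
A Right move lowers $\Delta+\pi$ by at most one, and it lowers $\Delta$ only if it is a unit-bypass. If $\Delta+\pi\ge 1$, then Left wins playing first. If $\Delta+\pi\ge 2$, then she also wins playing second.
\end{lemma}
\begin{proof}
If Right's move does not empty the strip, then $\pi$ is unchanged, and a white stone dies only if the move is a unit-bypass. If the move empties the strip, then that strip had just one white stone, so $\Delta$ does not decrease. This proves the first claim.

We prove the other two by induction on the length of the game. If $\Delta+\pi\ge 2$, then the position is non-empty, and each Right move leaves $\Delta+\pi\ge 1$. Now let Left start with $\Delta+\pi\ge 1$. A unit-bypass wins, so suppose that she has none. Then every strip has the form $\bl\wh^k$; call it long if $k\ge 2$. If no strip is long, then $\pi=1$ and she wins. Otherwise she picks a long strip and either removes it or shortens it to $\bl\wh$, which lets her choose $\pi$. If it was the only long strip, she chooses $\pi=0$. If not, she chooses $\pi=1$, and then $\Delta+\pi\ge 2$.
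\end{proof}

Lemma~\ref{lem:lead} and its mirror image, in which the players are exchanged, give (i) and (ii).

\section{Pupae, and bounds from pairings}\label{sec:pupae}
In a balanced position, a unit-bypass must be answered by a unit-bypass. The following game builds this into the rules. From now on we identify the pupa $P(x,y)$ with the pair $(x,y)$.

\begin{definition}[The pupa game]
A position is a finite multiset $S$ of pupae $i=(x_i,y_i)$, with one player \emph{on turn}. Left has two kinds of \emph{forcing moves}. She may \emph{trim} a pupa with $x\ge 1$, lowering its $x$ by one, or \emph{kill} a pupa with $x=0$, deleting it. Right's forcing moves are the same, with $y$ in place of $x$. The player on turn does one of the following.
\begin{itemize}
\item \emph{Take} any pupa. It is deleted, and the turn goes to the opponent.
\item Make a forcing move. The opponent \emph{replies} with a forcing move or a pass, and the turn does not change.
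\end{itemize}
A player who is on turn when $S$ is empty loses. We call $S$ \emph{safe} if Left, on turn, loses it. The \emph{margin} of $S$ is $M(S)=\sum_i(x_i-y_i)$.
\end{definition}

We write $(a,b]$ for the set of integers $t$ with $a<t\le b$, and $[\,\cdot\,]$ for the indicator of a statement.

\begin{definition}[Pairings]
A \emph{pairing} divides $S$ into pairs and \emph{single} pupae. The partner of $i$ is denoted $i'$; if $i$ is single, we put $x_{i'}=y_{i'}=0$. Let
\[
I_i=(y_{i'},x_i],\qquad J_i=(x_{i'},y_i].
\]
The pupa $i$ is \emph{spare} if $J_i\ne\varnothing$. A \emph{selection} is a set of pupae with at most one member of each pair. Let $\cov(S)$ be the largest size of $\bigcup_{i\in A}I_i$ over all selections $A$. Define $\cov_t(S)$ in the same way, counting only the points of $(0,t]$.
\end{definition}

Exchanging the players exchanges $I$ with $J$, and negates $M$. For every pairing,
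\begin{equation}\label{eq:margin}
M(S)=\sum_i|I_i|-\sum_i|J_i|.
\end{equation}
The intuition is that Left can collect one interval from each pair, and that she needs more than about $M(S)$ distinct points. To make this precise, put
\[
\alpha=M(S)-[\,|S|\text{ odd}\,]-\cov(S),\qquad \gamma=M(S)-[\,|S|\text{ even}\,].
\]
If one pupa $\ell$ is \emph{marked}, and a pairing of the rest $R=S\setminus\{\ell\}$ is given, put
\[
\beta=\gamma+y_\ell-\cov_{y_\ell}(R).
\]
A pairing is carried along during play: when a pupa is deleted, its partner becomes single.

\begin{lemma}\label{lem:steps}
\begin{enumerate}[(a)]
\item A Right trim raises $\gamma$ by one. A Right trim of an unmarked spare pupa also raises $\alpha$, or $\beta$, by one.
\item A Left forcing move or pass lowers each of $\alpha,\beta,\gamma$ by at most one. If she kills the marked pupa, then the new $\gamma$ is at least the old $\beta-1$.
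\item Suppose that Left takes $k$. If $k$ is single, then the new $\gamma$ is at least the old $\alpha$. If $k$ has a partner, and this partner is now marked, then the new $\beta$ is at least the old $\alpha+y_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The margin rises by one. If $i$ is spare and has a partner, then $I_{i'}=(y_i,x_{i'}]$ is empty both before and after the trim. No other interval $I_j$ depends on $y_i$.

(b) A trim lowers $M$ by one and enlarges no $I_j$. Killing $j$ raises $M$ by $y_j$ and changes the parity of $|S|$. The only interval that can grow is $I_{j'}$, and it gains only points of $(0,y_j]$. If $j$ is marked, then the new $\gamma$ is at least $\gamma+y_j-1\ge\beta-1$.

(c) The new $\gamma$ equals $\alpha+\cov(S)-x_k+y_k$. If $k$ is single, then $\cov(S)\ge x_k$. Suppose that $k$ has the partner $\ell$, and let $R=S\setminus\{k,\ell\}$. The interval $I_k$ is disjoint from $(0,y_\ell]$, and $k$ may be added to any selection of $R$. Hence $\cov(S)\ge x_k-y_\ell+\cov_{y_\ell}(R)$.
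\end{proof}

\begin{theorem}[Pairing bounds]\label{thm:bounds}
\begin{enumerate}[(A)]
\item If $\alpha\ge 0$ for some pairing, then $S$ is safe.
\item If $\beta\ge 0$ for some marked pupa and pairing, then Right wins $S$ when on turn.
\item If $\gamma\ge 0$, then Right wins $S$ when on turn.
\end{enumerate}
\end{theorem}
\begin{proof}
We induct on $|S|+\sum_i(x_i+y_i)$, and prove the claims in the order (A), (C), (B).

(A) If Left takes a pupa, apply Lemma~\ref{lem:steps}(c). Suppose that she makes a forcing move. If some pupa is then spare, Right trims it, which restores $\alpha\ge 0$. Suppose that no pupa is spare. If the number of pupae is even, he passes. If it is odd, then some pupa is single, and it has $y=0$; he kills it. In both cases an even number of pupae remain and none is spare, so \eqref{eq:margin} gives $\alpha=\sum|I_i|-\cov\ge 0$. We record that this last step did not use the hypothesis:
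\begin{equation}\label{eq:nospare}
\text{if Right is to reply and no pupa is spare, then he can reach a safe position.}
\end{equation}

(C) Note that $S$ is non-empty. If some $y_i$ is positive, Right trims it, and $\gamma\ge 0$ after Left's reply. So let all $y_i$ be $0$. If $|S|$ is odd, he takes any pupa; the rest has $\alpha\ge 0$ with all pupae single. If $|S|$ is even, then $M\ge 1$. He kills a pupa with least $x$, which leaves $\gamma=M\ge 1$, so that $\gamma\ge 0$ after Left's reply.

(B) By Lemma~\ref{lem:steps}(b), a forcing move that leads to $\beta\ge 1$ wins. Trimming a spare pupa of $R$ is such a move, so assume that there is none. Then $M(R)=\sum_{i\in R}|I_i|$. If $R$ has $\alpha\ge 0$, then Right wins by taking $\ell$. Otherwise $|R|$ is odd and $\cov(R)=\sum_{i\in R}|I_i|$. That is, the non-empty intervals $I_i$ are pairwise disjoint and belong to one selection. Therefore
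\[
\beta=\varepsilon-1,\qquad\text{where}\quad \varepsilon=x_\ell+\sum_{i\in R}\bigl|I_i\setminus(0,y_\ell]\bigr| ,
\]
and so $\varepsilon\ge 1$. Since $|R|$ is odd, $R$ has a single pupa $u$, and $y_u=0$. If $x_u>y_\ell$, then $M(S)\ge 1$ and (C) applies. If $x_u\le y_\ell$, then Right kills $u$. This preserves $\varepsilon$ and makes $|S|$ odd, so that $\beta\ge\varepsilon\ge 1$.
\end{proof}

The mirror images of (C) and (B) give necessary conditions for safety.

\begin{corollary}[The test]\label{cor:test}
Let $S$ be safe. Then $M(S)\ge 0$. Moreover, for each $k\in S$ and each pairing of $S\setminus\{k\}$, there is a selection whose intervals $J_i$ miss at most $M(S)$ points of $(0,x_k]$.
\end{corollary}

We call this \emph{testing at $k$}. It will often be preceded by a sequence of trims.

\begin{corollary}\label{cor:force}
Suppose that Left makes a sequence of trims from a safe position $S$. Then Right can reply so that the position stays safe. After each reply the margin lies between $0$ and $M(S)$, and he never kills a pupa with $x\ge M(S)$.
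\end{corollary}
\begin{proof}
Safe replies exist by definition, and they leave $M\ge 0$. Her trim lowers $M$ by one. His reply raises $M$ by at most one, and killing $i$ lowers it by $x_i$.
\end{proof}

\begin{example}[One-sided pupae]\label{ex:onesided}
The bounds meet if every pupa has $x=0$ or $y=0$. Let $\nu$ be the number of $t\ge 1$ for which more pupae have $x\ge t$ than have $y\ge t$. Then $S$ is safe if and only if $M(S)-[\,|S|\text{ odd}\,]\ge\nu$. Indeed, pairing the $i$th largest positive $x$ with the $i$th largest positive $y$ gives $\cov=\nu$, and (A) applies. Conversely, mark the pupa with the largest $x$, and pair the $(i+1)$st largest positive $x$ with the $i$th largest positive $y$. No $J_i$ contains any of the $\nu$ points, and the mirror image of (B) applies. (If no $x$ is positive, use that of (C).)
\end{example}

\section{From pupae to strips, in normal and mis\`ere play}\label{sec:strips}
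A \emph{hook} is a strip $H(a,b)=\bl\wh^b\bl^a\wh$, with $a,b\ge 0$. Larvae are hooks, and each option of a hook is a hook or empty. A \emph{realization} of $S$ is a balanced sum of the pupae of $S$ and some hooks. Every $S$ has one: add a larva to correct $\Delta$, and if necessary $\bl\wh$ to correct $\pi$.

\begin{proposition}\label{prop:real}
Let $g$ be a realization of $S$. A player wins $g$ playing first if and only if that player wins $S$ when on turn.
\end{proposition}
\begin{proof}
By symmetry, let Left start. We induct on the length of $g$. Her options from $P(x,y)$ are
\begin{itemize}
\item $P(x,y')$ with $y'<y$, which lowers $\Delta$;
\item $H(x+1,y+1)$, which keeps the position balanced, and takes the pupa;
\item the unit-bypass, to $P(x-1,y)$ if $x\ge 1$ and to $H(0,y+1)$ if $x=0$, which trims or kills the pupa.
\end{itemize}
A Left move in a hook lowers $\Delta$, removes a strip $\bl\wh$, or is a unit-bypass. By Lemma~\ref{lem:lead}, she loses if she lowers $\Delta$ or removes $\bl\wh$. By the same lemma, Right loses unless he answers her unit-bypass with a unit-bypass, which restores the balance. Such an answer is a forcing move if it is played in a pupa, and a pass if it is played in a hook. Hence, if Left wins $S$, then she wins $g$.

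Conversely, let $S$ be safe. Taking a pupa loses, by induction. Suppose that Left plays a unit-bypass, leaving the pupae $S'$. In the pupa game Right has a reply that leads from $S'$ to a safe position; if she played in a hook, then $S'=S$ and this reply is a pass. A forcing reply is always available in \bip. If the reply is a pass, then $S'$ is safe, so the hooks have total excess $1+M(S')\ge 1$. Some hook therefore has two white stones, and Right has a unit-bypass there. Thus every Left move loses. In mis\`ere play she does have to move, since $\pi(g)=0$ implies that $g$ is non-empty.
\end{proof}

Write $S+T$ for the union of multisets, and $-S$ for $S$ with the two coordinates exchanged. In normal play, sums and negatives of realizations are realizations of the corresponding sums and negatives. This lets us apply the group structure to the pupa game.

\section{A rigidity lemma}\label{sec:rigid}
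Suppose that Left trims one pupa $k'$ for a long time. We want Right to follow by trimming its partner $k$. He might instead leave $y_k$ alone, so that $J_k$ grows, and trim some other pupa $j'$, so that $I_j$ grows. The test punishes a large part of $I_j$ outside the intervals $J_i$. In this section we bound the part of $I_j$ inside $J_k$. Call a pupa \emph{dust} if both its coordinates are at most $1$.

\begin{lemma}\label{lem:four}
Let $\mu\ge 1$, and consider the four pupae
\[
K=(s,z),\qquad L=(0,s),\qquad U=(t,v),\qquad V=(v,u),
\]
where $s,v>\mu$, $|s-v|>3\mu$ and $u+3\mu<t\le z$. Suppose that $z\le\min(s,v)$ or $\max(s,v)\le u$. Then no position that consists of these pupae and dust, and has margin at most $\mu$, is safe.
\end{lemma}
\begin{proof}
Suppose that such a position is safe. In each test we name at most one pair, and all other pupae are single. Dust then covers at most the point $1$. In Cases 2 and 4 we use Corollary~\ref{cor:force}, and regard a killed pupa as $(0,0)$. This does not affect the tests.\medskip

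\noindent\emph{Case 1, $z\le v<s$.} Test at $K$, with the pair $\{L,U\}$. We have $J_L=(t,s]$, $J_U=(0,v]$ and $J_V=(0,u]$. A selection without $U$ misses $(u,t]\setminus\{1\}$, and one without $L$ misses $(v,s]$. Both sets have more than $\mu$ points, a contradiction.\medskip

\noindent\emph{Case 2, $z\le s<v$.} Left trims $K$ and all dust down to $x=0$. The pupae $U$ and $V$ survive. Since the margin stays nonnegative, the new second coordinates satisfy $y_K+y_L+y_U\le t+v$. We make three tests.
\begin{itemize}
\item Test at $V$, with no pair. Since $y_K,y_L\le s<v-\mu$, we get $y_U\ge v-\mu$.
\item Test at $U$, with the pair $\{L,V\}$. Here $J_L=\varnothing$ and $J_V\subseteq(0,u]$, so $y_K\ge t-\mu$.
\item Test at $U$, with the pair $\{K,V\}$. In the same way, $y_L\ge t-\mu$.
\end{itemize}
Adding these inequalities gives $t\le 3\mu$, a contradiction.\medskip

\noindent\emph{Case 3, $s<v\le u$.} Test at $U$, with the pair $\{K,V\}$. We have $J_K=(v,z]$, $J_V=(s,u]$ and $J_L=(0,s]$. A selection without $V$ misses $(s,v]$, and one without $K$ misses $(u,t]$, a contradiction.\medskip

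\noindent\emph{Case 4, $v<s\le u$.} Left trims all dust down to $x=0$. The pupae $K,U,V$ survive, and $y_K+y_L+y_V\le s+t+v$. Again we make three tests.
\begin{itemize}
\item Test at $U$, with no pair. Since $y_L,y_V\le u<t-\mu$, we get $y_K\ge t-\mu$.
\item Test at $K$, with the pair $\{U,V\}$. Here $J_U=J_V=\varnothing$, so $y_L\ge s-\mu$.
\item Test at $K$, with the pair $\{U,L\}$. Here $J_L=\varnothing$ and $J_U\subseteq(0,v]$, so $y_V\ge s-\mu$.
\end{itemize}
Adding these inequalities gives $s-v\le 3\mu$, a contradiction.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $S$ be safe, with $M(S)\le m$, and with a pairing in which only dust is single. Let $\{k,k'\}$ and $\{j,j'\}$ be different pairs. Suppose that $\sum|J_i|\le\sigma$, where the sum is over the paired pupae $i\ne k$, and put $\mu=m+\sigma+2$. Suppose also that $x_k,x_{j'}>\mu$, that $|x_k-x_{j'}|>3\mu$, and that
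\[
y_k\le\min(x_k,x_{j'})\qquad\text{or}\qquad\max(x_k,x_{j'})\le x_{k'}.
\]
Then $|I_j\cap J_k|\le 3\mu$.
\end{lemma}
\begin{proof}
Suppose that $I_j\cap J_k=(u,t]$, with $t-u>3\mu$. Thus $u=\max(y_{j'},x_{k'})$ and $t=\min(x_j,y_k)$. With $s=x_k$, $v=x_{j'}$ and $z=y_k$, the four pupae $F=\{K,L,U,V\}$ satisfy the hypotheses of Lemma~\ref{lem:four}.

In $S-F$, pair $k$ with $(z,s)$, $k'$ with $(s,0)$, $j$ with $(v,t)$, and $j'$ with $(u,v)$, and keep the other pairs. Of the eight intervals $J_i$ in the new pairs, $J_{k'}$ and $J_j$ are as before, and the other six are empty. Choose dust $D$ so that $M(S-F+D)=-(\sigma+2)$, and leave it single. The union of all $J_i$ has at most $\sigma+1$ points. By the mirror image of Theorem~\ref{thm:bounds}(A), Right loses $S-F+D$ when on turn.

Let $g_S,g_F,g_D$ be normal-play realizations of $S,F,D$. Proposition~\ref{prop:real} gives $g_S-g_F+g_D\ge 0$ and $g_S\le 0$. Hence $g_F-g_D\le 0$, so $F-D$ is safe. Its margin is $M(S)+\sigma+2\le\mu$, which contradicts Lemma~\ref{lem:four}.
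\end{proof}

\section{A formula game and its pupae}\label{sec:formula}

\begin{definition}[The formula game]
Let $\Phi$ be a CNF formula in variables $a_e,b_e$, where $e$ ranges over a finite non-empty index set, and in some further \emph{free} variables. In each round Left picks an unused index $e$ and assigns $0$ or $1$ to one of $a_e,b_e$. Right then assigns a value to the other. When all indices are used, Left wins if some assignment of the free variables satisfies $\Phi$.
\end{definition}

\begin{lemma}\label{lem:formula}
Deciding whether Left wins the formula game is PSPACE-hard. This holds even if no clause is empty, every free literal occurs in some clause, and each $a_e,b_e$ occurs only in the clauses
\[
(a_e\vee\neg a_e^*),\quad(\neg a_e\vee a_e^*),\quad(b_e\vee\neg b_e^*),\quad(\neg b_e\vee b_e^*),
\]
where the $a^*_e,b^*_e$ are distinct free variables.
\end{lemma}
\begin{proof}
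We reduce from the truth of $\exists\xi_1\forall\eta_1\cdots\exists\xi_n\forall\eta_n\,\varphi$. The indices are the triples $(i,j,\delta)$ with $1\le j\le i\le n$ and $\delta\in\{0,1\}$. Left's winning condition has two parts. First, for each $j$, all variables $a_{(i,j,\delta)}$ have a common value $\xi_j$. Second, $\varphi$ holds for these $\xi_j$ and for $\eta_i=\sum_{j,\delta}b_{(i,j,\delta)}\bmod 2$. We express this in CNF by using a free variable for each gate of a circuit. To get the stated form, we substitute $a_e^*,b_e^*$ for $a_e,b_e$, add the displayed clauses, and add $(w\vee\neg w)$ for each free variable $w$.

If the quantified formula is true, then Left uses the indices in order of increasing $i$, and always assigns the $a$-variable. She first needs $\xi_i$ when $\eta_1,\dots,\eta_{i-1}$ are known, so she wins.

Suppose that it is false. Right lets $\xi_j$ be the first value given to any $a_{(i,j,\delta)}$. If Left ever assigns $b_{(i,j,\delta)}$ when $\xi_j$ is already defined, then he sets $a_{(i,j,\delta)}\ne\xi_j$ and wins. Otherwise, consider the last round whose index has first entry $i$. For every $j\le i$, at least one of $(i,j,0)$ and $(i,j,1)$ was used earlier, so $\xi_1,\dots,\xi_i$ are defined. Hence Left assigns the $a$-variable in this round. Right uses the $b$-variable to give $\eta_i$ the value prescribed by a winning universal strategy.
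\end{proof}

Fix $\Phi$ as in Lemma~\ref{lem:formula}. We build a position $S_0$ in which Left needs to cover a set of disjoint intervals, called \emph{windows}. Each window is \emph{low} or \emph{high}; we place them on the line at the end of this section.

\paragraph{Forks.} Each index $e$ has a low window $(s,s+3]$ and a high window $(c,c+3]$, where $s$ and $c$ depend on $e$. Its \emph{fork} consists of two \emph{upper} pupae $k_0,k_1$ and two \emph{lower} pupae $\ell_0,\ell_1$:
\[
k_b=(c+2+b,\ s+1-b),\qquad \ell_a=(s+2+a,\ c+1-a).
\]
Given values $a_e=a$ and $b_e=b$, we form the pairs $\{k_b,\ell_a\}$ and $\{k_{1-b},\ell_{1-a}\}$, and call $k_b$ and $\ell_{1-a}$ \emph{chosen}. Their intervals are
\[
I_{k_b}=(c+1-a,\ c+2+b],\qquad I_{\ell_{1-a}}=(s+b,\ s+3-a].
\]
These always contain $c+2$ and $s+2$. They contain $c+1$, $c+3$, $s+3$, $s+1$ exactly when the literals $a_e$, $b_e$, $\neg a_e$, $\neg b_e$, respectively, are true.

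\paragraph{Other windows.} Each free literal has a low window, with one point for each clause that contains it. Each free variable has a high window with one point. Each clause also has a point. For the clause that contains the positive literal $a_e$ this point is $c+1$, and for the one that contains $b_e$ it is $c+3$. Every other clause has a high window of its own, with one point.

\paragraph{Wires.} A \emph{wire} between a high point $c_0$ and a low interval $(s_0,s_1]$ is a pair that consists of an upper pupa $(c_0,s_0)$ and a lower pupa $(s_1,c_0-1)$. Its two intervals $I_i$ are $\{c_0\}$ and $(s_0,s_1]$. We use the following wires.
\begin{enumerate}[(W1)]
\item For each free literal $\lambda$ in a clause $C$, a wire between the point of $C$ and the point for $C$ in the window of $\lambda$.
\item For each free literal $\lambda$, a wire between the point of its variable and the whole window of $\lambda$.
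\item For each $e$, a wire between the point of the clause that contains $\neg a_e$ and $s+3$, and a wire between the point of the clause that contains $\neg b_e$ and $s+1$.
\end{enumerate}
No two wires join the same two windows, and no wire joins two fork windows.

\begin{lemma}\label{lem:cover}
Fix values of all $a_e,b_e$. Then $\Phi$ is satisfiable if and only if one pupa can be chosen from each wire so that the intervals $I_i$ of all chosen pupae, including those of the forks, cover every window.
\end{lemma}
\begin{proof}
Given a satisfying assignment, choose the upper pupa of a wire of type (W1) or (W3) if its literal is true, and of a wire of type (W2) if its literal is false. Choose the lower pupa in all other wires. The window of a true free literal is covered by (W2), and that of a false one by (W1). The points $s+1$ and $s+3$ are covered by the fork or by (W3). The point of a variable is covered through its false literal, and the point of a clause through a true literal.

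Conversely, suppose that every window is covered. Each free variable has a literal whose (W2) wire covers the point of the variable. Make one such literal false. Its window must be covered by its (W1) wires, so none of these covers the point of a clause. A (W3) wire can cover the point of its clause only if the fork covers its low point, that is, only if its literal is true. Thus every clause has a true literal.
\end{proof}

\paragraph{Placement.} Call the pupae of the forks and wires \emph{main}, and let $N$ be their number. Let $W$ be the total number of window points, and put
\[
m=W-1,\qquad \sigma=Nm,\qquad \mu=m+\sigma+2,\qquad B=10N\mu .
\]
For $\zeta=0,1,2,3$, \emph{zone} $\zeta$ is the interval $(\zeta NB,(\zeta+1)NB]$. Its \emph{stations} are the numbers $(\zeta N+\tau)B$ with $1\le\tau\le N/2$. Each window is placed at $(\theta,\theta+w]$, where $w$ is its size and $\theta$ is a station of its own. Low windows go in zone $1$ and high windows in zone $3$. In both zones the fork windows get the lowest stations. There are enough stations, since each window meets a fork or a wire.

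The position $S_0$ consists of the main pupae and some dust. However the forks are paired, upper with lower, no main pupa is spare and the intervals $I_i$ together cover all windows. So the main pupae have margin at least $W$. We add copies of $(0,1)$ until $M(S_0)=m$, and then one or two copies of $(0,0)$ to make $|S_0|$ even. All coordinates are at most $4NB$, so $S_0$ can be written in unary in polynomial time. Dust is single in all pairings below.

\section{The main theorem}\label{sec:main}
We show that $S_0$ is safe if and only if Right wins the formula game. For Right, the idea is to postpone the pairing of a fork until Left has given up one of its intervals.

\begin{proposition}\label{prop:right}
If Right wins the formula game, then $S_0$ is safe.
\end{proposition}
\begin{proof}
All forks are initially \emph{open}. A fork \emph{closes} when Left first trims one of its lower pupae to $x=s+1$, or one of its upper pupae to $x=c+1$. If this pupa is $\ell_a$, Right reads the trim as the assignment $a_e=a$. If it is $k_{1-b}$, he reads it as $b_e=b$. In his mind he completes the round according to a fixed winning strategy.

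A \emph{scenario} is a complete play of the formula game that extends the rounds so far and follows this strategy. A scenario determines a pairing of $S_0$, and hence of the current position. In each fork it also determines a \emph{capped} pupa, namely $\ell_a$ if Left assigns $a_e=a$, and $k_{1-b}$ if she assigns $b_e=b$. Define $\hat\alpha$ and $\hat\beta$ like $\alpha$ and $\beta$, but cut off the interval $I_i$ of each capped pupa above $s+1$ if it is lower, and above $c+1$ if it is upper. In a closed fork this cuts off nothing. The proof of Lemma~\ref{lem:steps} applies to $\hat\alpha$ and $\hat\beta$ without change, provided that in (c) the pupa taken is not in an open fork.

At $S_0$ we have $\alpha\ge m-W=-1$. We claim that $\hat\alpha\ge 0$ in every scenario. Otherwise the cut intervals of some selection cover all $W$ window points. In each fork, $s+2$ and $c+2$ are then covered by an uncapped lower pupa and an uncapped upper pupa, from different pairs. Whichever of $\ell_a$ and $k_{1-b}$ is capped, these must be the chosen pupae $\ell_{1-a}$ and $k_b$. By Lemma~\ref{lem:cover}, Left wins the scenario, which is impossible.

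Right now plays as follows. Whenever he is to reply or on turn, he trims an unmarked spare pupa. If Left takes a paired pupa, he marks its partner. No pupa of an open fork is spare, so he never touches an open fork, and the set of spare pupae does not depend on the scenario. By Lemma~\ref{lem:steps}, in every scenario that is still possible, $\hat\alpha\ge 0$ and $\alpha\ge-1$ whenever Left is on turn, and $\hat\beta\ge 0$ whenever Right is on turn. This continues until one of the following occurs.
\begin{enumerate}
\item Right is to reply and no pupa is spare. He wins by \eqref{eq:nospare}.
\item Left takes a single pupa or kills the marked one. Then Right is on turn with $\gamma\ge 0$.
\item Left takes a pupa $k$ of an open fork. Then $\beta\ge-1+y_k\ge 0$.
\item Right is on turn and no unmarked pupa is spare. If no fork is open, then $\beta=\hat\beta\ge 0$. Otherwise an open fork contains a pair in which both intervals $I_i$ are non-empty. By \eqref{eq:margin}, the unmarked pupae $R$ then satisfy $\cov(R)\le M(R)-1$, and again $\beta\ge 0$.
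\end{enumerate}
In the last three cases he wins by Theorem~\ref{thm:bounds}.
\end{proof}

For Left, the idea is to move each pupa that she does not choose into one of the empty zones $0$ and $2$. Rigidity makes Right follow her, and in a fork this reveals his assignment. We prove a slightly more general statement, which also serves for the case $\Delta=-1$.

\begin{proposition}\label{prop:left}
Suppose that Left wins the formula game. Let $S$ consist of dust with $x=0$ and the main pupae of $S_0$, whose second coordinates may have been lowered. If $M(S)\le m$, then $S$ is not safe.
\end{proposition}
\begin{proof}
Suppose that $S$ is safe. Left makes $N/2$ \emph{descents}, one for each pair. In descent number $\tau$ she trims one main pupa until its $x$ is station number $\tau$ of the zone below. This is zone $0$ for a lower pupa and zone $2$ for an upper one. We call this station a \emph{stop}, and the pupa \emph{descended}. Right replies as in Corollary~\ref{cor:force}. So the position stays safe, $0\le M\le m$, and no main pupa is killed.\medskip

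\noindent\emph{Step 1, the order of the descents.} Left begins with the forks, following a winning strategy for the formula game. To assign $a_e=a$ she descends $\ell_a$, and to assign $b_e=b$ she descends $k_{1-b}$. Afterwards she looks at the two pupae of the opposite kind in this fork, and declares one with the smaller $y$ to be the partner. This determines the value of the other variable, which she regards as Right's assignment. She then descends the other non-chosen pupa of the fork. Forks not yet reached are paired arbitrarily, upper with lower.

When all forks are done, she chooses a pupa in each wire as in Lemma~\ref{lem:cover}. She treats the wires in increasing order of the sum of the stations of their two windows, and in each she descends the non-chosen pupa.

This order has the following property.
\begin{quote}
$(\dagger)$ Let $\ell$ be the pupa just descended, and $k$ its partner. Let $\{j,j'\}$ be a pair with no descended member, where $j$ is of the same kind as $\ell$, and $x_{j'}$ lies in the same window as $x_k$. Then either the window of $x_j$ is above the one where $x_\ell$ started, or $\{j,j'\}$ is the other pair of the same fork. In the latter case $y_k\le y_{j'}$.
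\end{quote}
For a fork this holds because fork windows are lowest in their zones and no wire joins two of them. For a wire it holds because the forks are done and no two wires join the same windows.\medskip

\noindent\emph{Step 2, Right has to follow.} We claim that after each descent
\begin{equation}\label{eq:inv}
\sum_{i\text{ main}}|J_i|\le\sigma .
\end{equation}
Second coordinates never increase, so a main pupa can be spare only if its partner has descended. In particular the sum is $0$ at the start. Suppose that $\ell$ has just descended to the stop $h$, and that $k$ is its partner, so that $J_k=(h,y_k]$. By induction, \eqref{eq:inv} holds if the term $|J_k|$ is omitted.

For a main pupa $j$, let $T_j=(x_j-B/2,x_j]$. If $h'$ is a stop, then $x_j\le h'$ or $x_j\ge h'+B$. Hence
\begin{equation}\label{eq:short}
\text{if $i$ is main and $|J_i|\le B/2$, then $J_i$ meets no $T_j$.}
\end{equation}
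Test at $j$, making $j'$ single and keeping the other pairs. The new interval $(0,y_{j'}]$ of $j'$ is disjoint from $I_j$, and dust does not reach $T_j$. By \eqref{eq:short}, only $J_k$ can cover points of $I_j\cap T_j$. Therefore
\begin{equation}\label{eq:outside}
\bigl|(I_j\cap T_j)\setminus J_k\bigr|\le m .
\end{equation}

Next we show that $|I_j\cap T_j\cap J_k|\le 3\mu$. Suppose that this set is non-empty. Then $h<x_j<y_k+B/2$, and $y_k$ is at most the original value of $x_\ell$. It follows that $j\ne\ell$ is of the same kind as $\ell$. It has not descended, since earlier stops in that zone are below $h$. Moreover, the window of $x_j$ is not above the one where $x_\ell$ started. If $x_{j'}$ were in the same window as $x_k$, then $(\dagger)$ would give $y_k\le y_{j'}$, and $I_j\cap J_k$ would be empty. So $x_{j'}$ is a stop or lies in another window, and
\[
|x_k-x_{j'}|\ge B-W>3\mu .
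\]
If $\ell$ is lower, then $x_k$ and $x_{j'}$ lie in zones $2$ or $3$, above $y_k$. If $\ell$ is upper, then they lie in zones $0$ or $1$, below $x_{k'}=h$. Both are at least $B>\mu$. So Lemma~\ref{lem:rigid} applies and gives the bound.

Together with \eqref{eq:outside}, this gives $|I_j\cap T_j|\le m+3\mu<B/2$. Since $I_j$ and $T_j$ have the same upper end, $I_j\subseteq T_j$. Dust has $I_i=\varnothing$ and $M\ge 0$, so \eqref{eq:margin} yields
\[
|J_k|\le\sum_{j\text{ main}}|I_j|\le 4N\mu<B/2 .
\]
Now \eqref{eq:short} applies to $J_k$ as well, and \eqref{eq:outside} improves to $|I_j|\le m$ for every main $j$. A second use of \eqref{eq:margin} gives \eqref{eq:inv}. This improvement keeps the errors from growing from one descent to the next.\medskip

\noindent\emph{Step 3, the final test.} When all descents are made, the chosen pupae still have their original first coordinates. Their \emph{original} intervals $I_i$, computed in $S_0$, cover the windows. Take a minimal subfamily $p_1,\dots,p_n$ with this property, with $x_{p_1}>\dots>x_{p_n}$. None of these intervals contains another, so their lower ends decrease too. There is an $r$, with $1\le r<n$, such that $p_1,\dots,p_r$ are upper and the others are lower. Let $q_i$ be the partner of $p_i$; thus $x_{q_i}$ is a stop.

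Test at $p_1$, with the pairs $\{q_i,p_{i+1}\}$ for $i<n$, with $q_n$ single, and with all other pairs as they were. Put $x_{p_{n+1}}=0$. The intervals in this test are as follows.
\begin{itemize}
\item $J_{q_i}=(x_{p_{i+1}},y_{q_i}]$ lies below the original intervals of $p_1,\dots,p_i$ and above those of $p_{i+1},\dots,p_n$. So it contains no window point.
\item By \eqref{eq:inv}, $J_{p_{i+1}}\subseteq(x_{q_i},\,x_{q_{i+1}}+\sigma]$. This lies in zone $0$ if $i<r$, in zone $2$ if $i>r$, and below zone $3$ if $i=r$.
\item The intervals of the other pairs, and of the dust, lie in zones $0$ and $2$.
\end{itemize}
A selection without $p_{r+1}$ therefore misses all $m+1$ window points. A selection without $q_r$ misses the first $B$ points of zone $3$, since $J_{q_i}$ lies above these points for $i<r$ and below them for $i>r$. In both cases more than $m$ points of $(0,x_{p_1}]$ are missed. No selection contains both $q_r$ and $p_{r+1}$, so this contradicts Corollary~\ref{cor:test}.
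\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove (iii). Each move reduces the number of pairs of stones in a common strip with the black stone to the left of the white one. So every play has at most quadratic length, and the problem is in PSPACE.

For $(d,p)=(0,0)$, let $g$ be the sum of the pupae of $S_0$, the larva $\bl\wh^{m+1}$, and, if needed to make $\pi=0$, the larva $\bl\wh$. This is a realization of $S_0$, and it can be written down in polynomial time. By Propositions~\ref{prop:real}, \ref{prop:right} and~\ref{prop:left}, Left wins $g$ playing first if and only if she wins the formula game. Now apply Lemma~\ref{lem:formula}.

For $(d,p)=(-1,0)$, obtain $g^+$ from $g$ by replacing one $P(0,0)$ with $P(0,1)$. Then $\Delta(g^+)=1$ and $\pi(g^+)=0$, and the pupae of $g^+$ have margin $m-1$. Let Right start. If he wins the formula game, then he wins by moving to $g$. Suppose that Left wins the formula game. By Lemma~\ref{lem:lead} he must play a unit-bypass. This cannot kill a main pupa, since these have $y>0$. So it leads to a realization of a position as in Proposition~\ref{prop:left}, and he loses. Thus Left, playing first, wins the mirror image of $g^+$ if and only if Right wins the formula game. Since PSPACE is closed under complement, this case is PSPACE-hard too.
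\end{proof}

\section{Further reflections}
The followers of $P(x,y)$ are pupae, hooks and the empty strip, and there are only $O((x+1)(y+1))$ of them. By \cite{LN} they all have integer atomic weights. So Theorem~\ref{thm:main} also marks a limit of atomic weight theory in general.

\begin{corollary}
In normal play, it is PSPACE-complete to decide whether $G_1+\dots+G_n\le 0$, for all-small games $G_i$ given by their complete acyclic graphs of positions. This holds even if every follower of every $G_i$ has integer atomic weight, and the sum has atomic weight $0$.
\end{corollary}

Our reduction uses many strips. A single strip is solved in \cite{LN}, and a bounded number of pupae and hooks has only polynomially many followers. Neither fact covers a few general strips.

\begin{problem}
For fixed $n\ge 2$, can the winner of a sum of $n$ arbitrary \bip\ strips be found in polynomial time?
\end{problem}

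We have shown that comparing \bip\ values is hard. Lemma~\ref{lem:rigid} suggests that equality is a much more restrictive condition, and it may be easier to recognize.

\begin{problem}
Can one decide in polynomial time whether a sum of \bip\ strips has value $0$?
\end{problem}

\end{document}
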